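# Gaussian Width and the Risk of Leafwise Mixture Estimators for Images with an Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixlet method of Kolaczyk, Ju, and Gopal fits a mixture of $L$ known class densities in each leaf of a quad-tree. For $N$-pixel images with a Lipschitz edge, bounded density ratios, and $L=O(\log N)$, they bound its Hellinger risk by $O((\log^3N/N)^{1/2})$. Keeping the assumption of bounded ratios, we determine how far this bound can be improved by any method that fits the leaves separately. If $N\ge\log^2L$ and some two classes are a fixed Hellinger distance apart, the optimal worst-case risk is of exact order $w/\sqrt N$, where $w$ is the Gaussian width of the class densities. The lower bound holds even when an oracle prunes the tree. We also show that maximum likelihood in the leaves, with held-out pruning, has risk $O((\log L/N)^{1/2})$ for every $L$. This rests on a new summability property of the mixture likelihood: a fixed true density can exhibit the slow rate of convex aggregation at only boundedly many dyadic sample sizes.

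*Index Terms* - Gaussian width; lower bounds; mixture models; recursive dyadic partition.

## 1 Introduction

A quad-tree must use small squares to follow an edge, and a small square holds few measurements with which to distinguish among many classes. The *mixlet* models of Kolaczyk, Ju, and Gopal (2005), hereafter KJG, address this tension by attaching a category and a finite mixture to each leaf of the tree. For two regions separated by a Lipschitz curve, and $L=O(\log N)$ classes with bounded density ratios, KJG prove a worst-case risk bound of order $(\log^3N/N)^{1/2}$. They attribute one logarithm to the unknown number of components, and they suggest that the restriction on $L$ is necessary.

We ask what the classes really cost in this setting. We retain one feature of mixlets, namely that the fit on a leaf uses only the measurements in that leaf. The penalty, the categorical tree, the fitting rule, and the pruning are arbitrary. The answer is governed by the Gaussian width $w$ of the class densities in the Hellinger metric. When $N\ge\log^2L$ and the classes do not all nearly coincide, the best worst-case risk is of order $w/\sqrt N$. For about $\log N$ well-separated classes, this is $(\log\log N/N)^{1/2}$.

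The estimator that attains this rate uses a code that we do not know how to compute efficiently. We therefore also study ordinary maximum likelihood in the leaves. With held-out pruning it has risk $O((\log L/N)^{1/2})$ for all $L$. For well-separated classes and $\log L\le N$, no leafwise method does better.

Section 2 fixes the setting and reviews earlier work. Section 3 contains the main results. Section 4 examines two further features of the KJG procedure, its constraint on leaf sizes and its averaging over shifts. Examples follow in Section 5 and discussion in Section 6. The proofs are collected in the appendix.

## 2 Background

### 2.1 Horizon Images and Leafwise Estimators

Divide $[0,1]^2$ into $N=n^2$ pixels, where $n=2^J\ge2$. Side lengths of squares are measured in pixels. A *recursive dyadic partition* (RDP) is obtained from the whole square by repeatedly splitting squares into quarters. Its elements are called leaves.

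Let $g_1,\dots,g_L$, with $L\ge2$, be known densities on a common measure space, and let $\mathcal Q$ be the set of their mixtures. As in KJG, we assume throughout that

$$g_c(x)\le B\,g_{c'}(x)\qquad\text{for all }c,c',x. \tag{1}$$

A *horizon image* is specified by a function $h$ with Lipschitz constant at most $A$ and two mixtures, one for each side of the graph of $h$. The density $f_p$ of pixel $p$ is the average of this field over the pixel, and the measurements $x_p\sim f_p$ are independent. We write $\mathcal F$ for the class of horizon images. It includes the constant images, since the graph may run along a side of the square.

Let $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, and let $K$ denote Kullback–Leibler divergence. We use the Hellinger risk of KJG, understood pixel by pixel:

$$\mathrm{Risk}(f,\hat f)=\frac1N\sum_pE\,H^2(f_p,\hat f_p).$$

**Definition 1 (Leafwise estimators).** *A leafwise estimator consists of a random RDP $\hat{\mathcal P}$ and, for each dyadic square $R$, a measurable rule $\phi_R$ taking the measurements $x_R$ in $R$ to a density. It reports $\hat f_p=\phi_R(x_R)$ for $p\in R\in\hat{\mathcal P}$. The partition may depend on all of the data.*

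Any mixlet estimator that maximizes a criterion additive over leaves, with a fixed rule for ties within a leaf, is leafwise. In particular, the KJG estimator is leafwise for every categorical tree. Conversely, a fitted mixture can be labeled with the finest category containing its components. Our estimators are mixlets in this sense, except that they omit a side constraint discussed in Section 4.1.

**Definition 2 (Width).** *Let $(Z_c)_{c\le L}$ be a centered Gaussian vector with $E(Z_c-Z_{c'})^2=H^2(g_c,g_{c'})$. The Gaussian width of the classes is $w=E\max_cZ_c$.*

Taking covariances $\int\sqrt{g_cg_{c'}}$ shows that such a vector exists and that $w\le\sqrt{2\log L}$.

### 2.2 Related Literature

KJG's analysis uses the penalized likelihood inequality of Li and Barron (2000), in the form given by Kolaczyk and Nowak (2004). Girard (2010) applies mixlets to plug-in segmentation. Cohen and Le Pennec (2013) prove oracle inequalities for partition-based mixtures without discretization, with penalties roughly proportional to dimension. A charge of order $L$ per leaf, balanced against the error along the edge, gives a bound of order $(L/N)^{1/2}$.

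For a single leaf with $m$ observations, Compton et al. (2026) obtain the rate $L/m$ for arbitrary densities. For densities bounded above and below, Dalalyan and Sebbar (2017) show that maximum likelihood attains $(\log L/m)^{1/2}$. This is the minimax rate of convex aggregation when $\log L\lesssim m\le L$. Inserting the better of these two rates at every level of the quad-tree yields $(\log^3L/N)^{1/2}$. Removing the last factor of $\log L$ requires an argument that links different sample sizes.

Such links are known for observations with additive noise. Pathak and Zhivotovskiy (2026) and Zadik (2026) express Gaussian width as an integrated least squares risk. Liu (2025) characterizes it by a rate–distortion integral, and Khribch and Chérief-Abdellatif (2026) bound it on both sides by an integrated Bayes risk.

Our lower bound uses the chain of information inequalities that appears in the last of these papers. What we add is the reduction from images, sampling from general densities, and control of the information conveyed by the pruning. Our analysis of maximum likelihood borrows the telescoping idea behind the least squares identities. Those identities rescale a single noise vector, which is impossible under i.i.d. sampling, and Lemma 3 supplies a substitute.

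The upper bound of order $w/\sqrt N$ uses Talagrand's majorizing measure theorem. Its interpretation in terms of codes is developed by Maurer (2010) and Chu and Raginsky (2023).

## 3 The Cost of Categorical Scale

Along an edge, a quad-tree has about $n/s$ leaves of each dyadic side $s$. If $r(m)$ is the error of a fit based on $m$ measurements, the risk is therefore roughly

$$\frac1n\sum_{s=1,2,4,\dots}s\,r(s^2). \tag{2}$$

The same two mixtures are being estimated in every term. Our results exploit this by treating the sum as a whole.

### 3.1 A Lower Bound

**Theorem 1.** *Assume (1). There is a constant $C$, depending only on $B$, such that every leafwise estimator satisfies*

$$\sup_{f\in\mathcal F}\mathrm{Risk}(f,\hat f)\ \ge\ \frac1C\min\left\{\frac{w}{\sqrt N},\ \frac{w^2}{\sqrt N},\ \frac{w^2}{\log L}\right\}.$$

*This remains true if $\hat{\mathcal P}$ may depend on $f$ as well as the data, and if the supremum is restricted to images with one fixed horizontal boundary and a pure class on each side.*

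The rules $\phi_R$ need not return mixtures, and they may be designed with knowledge of the boundary. Hence no choice of penalty, discretization, or categorical tree avoids the bound.

### 3.2 A Matching Penalty

KJG charge each leaf according to its number of mixing weights. We charge it according to the precision with which its density is specified. Given sets $T_k\subset\mathcal Q$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$, let a model $\mathcal M$ consist of an RDP $\mathcal P$ and, for each leaf $R$, an index $k(R)$ and a mixture in $T_{k(R)}$. With $\ell$ the log-likelihood, put

$$\hat{\mathcal M}=\arg\max_{\mathcal M}\{\ell(x\mid\mathcal M)-2\,\mathrm{pen}(\mathcal M)\},\qquad \mathrm{pen}(\mathcal M)=\sum_{R\in\mathcal P}\left(\tfrac43\log2+2^{k(R)+1}\right). \tag{3}$$

**Theorem 2.** *Assume (1). There is a finite sequence of sets $T_k$, depending only on the class densities and $N$, for which*

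$$\sup_{f\in\mathcal F}\mathrm{Risk}(f,f_{\hat{\mathcal M}})\le C\,\frac{w}{\sqrt N},$$

*where $C$ depends only on $A$ and $B$.*

Since $w\ge H(g_c,g_{c'})/\sqrt{2\pi}$ for every pair of classes, the two theorems combine as follows.

**Corollary 1.** *Assume (1), $N\ge\log^2L$, and $H(g_c,g_{c'})\ge\delta>0$ for some pair of classes. Then, with constants depending only on $A$, $B$, and $\delta$,*

$$\inf_{\hat f\ \mathrm{leafwise}}\ \sup_{f\in\mathcal F}\mathrm{Risk}(f,\hat f)\ \asymp\ \frac{w}{\sqrt N}.$$

The lower bound uses only pure regions, while the upper bound covers all mixtures. Under these hypotheses, allowing mixed categories therefore changes the optimal leafwise risk by at most a constant factor.

### 3.3 Maximum Likelihood in the Leaves

The sets $T_k$ can be very large, so we now return to ordinary mixture fitting. Call a mixture an *approximate maximizer* for a sample if it is chosen measurably from that sample and its total log-likelihood is within $1$ of the maximum over $\mathcal Q$.

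For each dyadic square $R$ of side at least $2$, let $\hat q_R$ be an approximate maximizer for the pixels in the odd columns of $R$. Among RDPs with leaves of side at least $2$, choose one that maximizes

$$\sum_{R\in\mathcal P}\Big\{\sum_{p\in R,\ p\text{ in an even column}}\log\hat q_R(x_p)-\tfrac83\log2\Big\}. \tag{4}$$

Report $\hat q_R$ on each selected leaf. This is test-sample pruning in the tradition of Breiman et al. (1984). It requires fewer than $N/3$ concave maximizations and one bottom-up pass, and it uses neither $A$ nor $B$.

**Theorem 3.** *Assume (1). For every $L\ge2$, the estimator defined by (4) satisfies*

$$\sup_{f\in\mathcal F}\mathrm{Risk}(f,\hat f)\le C\left(\frac{\log L}{N}\right)^{1/2},$$

*where $C$ depends only on $A$ and $B$.*

The proof rests on a statement about i.i.d. samples.

**Theorem 4.** *Assume (1) and fix $q^*\in\mathcal Q$. For each $m$, let $\hat q_m$ be an approximate maximizer for $m$ independent observations from $q^*$. Then*

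$$\sum_{m=1,2,4,8,\dots}\sqrt m\;E\,K(q^*,\hat q_m)\le C\sqrt{\log L},$$

*where $C$ depends only on $B$.*

The usual aggregation bound controls each term by $C\sqrt{\log L}$. Theorem 4 gives the same bound for the entire series. In particular, for any fixed $q^*$, the risk exceeds $\epsilon(\log L/m)^{1/2}$ at no more than $C/\epsilon$ dyadic sample sizes.

## 4 Constrained and Redundant Mixlets

In this section we take $B>1$ and use the *sign classes*

$$g_c(x)=1+\eta x_c,\qquad x\in\{-1,1\}^L,\qquad \eta=\frac{B-1}{B+1}, \tag{5}$$

as densities with respect to the uniform distribution. They satisfy (1).

### 4.1 The Constraint on Leaf Sizes

KJG require that the label of a leaf cover no more pure classes than the leaf has pixels. This requirement alone forces a polynomial dependence on $L$.

**Proposition 1.** *For the classes (5) and any categorical tree, there is an $f\in\mathcal F$ such that every mixlet model $\mathcal M$ obeying this requirement satisfies*

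$$\frac1N\sum_pH^2(f_p,f_{\mathcal M,p})\ge\frac1C\min\{1,(L/N)^{1/2}\},$$

*where $C$ depends only on $B$.*

Thus the replacement of $L$ by $\log L$ in Theorem 3 could not come from a sharper analysis of the original estimator.

### 4.2 Averaging over Shifts

KJG also fit a model to each of the $N$ periodic shifts of the image and average the resulting weights at each pixel. The average is not leafwise, but it cannot improve the worst-case rate in Theorem 3.

**Proposition 2.** *Take the classes (5) with $L\ge4B^4+1$. Apply to each periodic shift any leafwise estimator with values in $\mathcal Q$, allowing its partition to depend on $f$. If $\bar f$ is the pixelwise average of the $N$ unshifted fits, then*

$$\sup_{f\in\mathcal F}\mathrm{Risk}(f,\bar f)\ge\frac1C\min\{1,(\log L/N)^{1/2}\},$$

*where $C$ depends only on $B$.*

## 5 Illustration: Three Families of Classes

We evaluate the optimal leafwise rate in three cases, under the hypotheses of Corollary 1. We use the Sudakov–Fernique inequality: enlarging all increment variances of a centered Gaussian vector cannot decrease its expected maximum.

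*Separated classes.* If all pairwise Hellinger distances are at least $\delta$, comparison with independent variables gives $w\asymp\sqrt{\log L}$. The optimal rate is $(\log L/N)^{1/2}$, and (4) attains it.

*A smooth family.* Suppose $H(g_c,g_{c'})\le M|t_c-t_{c'}|$ for points $t_c$ in the unit ball of $\mathbb R^d$. Then $w\le M\sqrt d$. For fixed $M$ and $d$, the optimal rate is $N^{-1/2}$, with no logarithm in either $N$ or $L$.

*A hierarchy.* Consider a categorical tree of depth $D$ in which every node at depth $d-1$ has $\beta_d\ge2$ children. Let $\alpha_d(c)$ be the ancestor of class $c$ at depth $d$. With one sign coordinate for each node, set

$$g_c(x)=1+\eta\sum_{d=1}^D2^{-d}x_{\alpha_d(c)}.$$

Then $w$ is comparable to $E\max_c\sum_d2^{-d}\zeta_{\alpha_d(c)}$, where the $\zeta$'s are independent standard Gaussians. Greedy descent of the tree bounds this from below, and maximizing each level separately bounds it from above. Together these give

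$$w\asymp\sum_{d=1}^D2^{-d}\sqrt{\log\beta_d}.$$

For $\beta_d=2^{4^d}$, every level contributes equally, and the optimal rate is $(\log\log L)/\sqrt N$.

## 6 Discussion

The lower bounds concern separate fitting in the leaves, and they do not apply to unrestricted estimators. For the images in Theorem 1, the boundary is known, and pooling each region gives risk $O(\log L/N)$ by Lemma 1 below. An improvement on Corollary 1 must therefore leave the leafwise class, for instance by sharing fitted values between leaves.

Three limitations remain. First, we inherit condition (1), which excludes Gaussian classes with different means. Second, Proposition 2 treats one family of classes and concerns averaged weights, not majority-vote labels. Third, we do not know whether a polynomial-time leafwise estimator attains $w/\sqrt N$ for every family. Theorem 3 settles this only when $w\asymp\sqrt{\log L}$.

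## 7 Appendix

The constant $C\ge1$ may change from line to line. It depends only on $B$, except in Sections 7.3 and 7.5, where it may also depend on $A$.

### 7.1 Preliminaries

Restrict the sample space to the common support of the classes. Give their linear span the Euclidean norm $\|u\|^2=\int u^2/g_1$. By (1) and the inequalities $H^2\le K\le\chi^2$, all $q,q'\in\mathcal Q$ satisfy

$$\frac{\|q-q'\|^2}{4B}\le H^2(q,q')\le K(q,q')\le B\|q-q'\|^2,\qquad |\log(q/q')|\le\log B. \tag{6}$$

Let $\xi$ be a standard Gaussian vector in this space, and put

$$w_0=E\max_c\langle\xi,g_c\rangle=E\sup_{q\in\mathcal Q}\langle\xi,q\rangle.$$

By (6) and Sudakov–Fernique, $w_0/(2\sqrt B)\le w\le\sqrt B\,w_0$.

The following is the Li–Barron inequality. We include its short proof.

**Lemma 1.** *Let $x_p\sim f_p$ be independent. Consider finitely many product densities $f_{\mathcal M}$, with $\sum_{\mathcal M}e^{-\mathrm{pen}(\mathcal M)}\le1$. A maximizer $\hat{\mathcal M}$ of $\log f_{\mathcal M}(x)-2\,\mathrm{pen}(\mathcal M)$ satisfies*

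$$E\sum_pH^2(f_p,f_{\hat{\mathcal M},p})\le\min_{\mathcal M}\Big\{\sum_pK(f_p,f_{\mathcal M,p})+2\,\mathrm{pen}(\mathcal M)\Big\}.$$

*Proof.* Put $a(\mathcal M)=\prod_p\int\sqrt{f_pf_{\mathcal M,p}}$, so that $\sum_pH^2(f_p,f_{\mathcal M,p})\le-2\log a(\mathcal M)$. Bounding the selected term by the sum over all models gives

$$E\left[e^{-\mathrm{pen}(\hat{\mathcal M})}\sqrt{f_{\hat{\mathcal M}}(x)/f(x)}\,\big/\,a(\hat{\mathcal M})\right]\le1.$$

By Jensen's inequality, $-2E\log a(\hat{\mathcal M})\le E[\log(f(x)/f_{\hat{\mathcal M}}(x))+2\,\mathrm{pen}(\hat{\mathcal M})]$. Replacing $\hat{\mathcal M}$ by a fixed model can only increase the right side. ∎

An RDP with $k$ leaves has a prefix code of length $(4k-1)/3$, using one bit for each node. Hence

$$\sum_{\mathcal P}2^{-4|\mathcal P|/3}\le1. \tag{7}$$

Call a dyadic square *crossed* if the graph of $h$ meets its interior. At most $(A+2)n/s$ squares of side $s$ are crossed. Let $\mathcal P(s_0)$ be the RDP obtained by splitting every crossed square of side greater than $s_0$. It has at most $2(A+2)n/s$ leaves of each side $s\ge s_0$. Its crossed leaves have side $s_0$, and on every other leaf $f_p$ equals one of the two true mixtures.

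### 7.2 Proof of Theorem 1

**Step 1: a prior.** Let $\theta$ be the density $g_c$ that maximizes $\langle\xi,g_c\rangle$, with ties broken by index, and let $\nu$ be its law. The two regions will receive independent draws from $\nu$.

Replace each $\phi_R(x_R)$ by a Hellinger-nearest pure class $\psi_R(x_R)$. For $p\in R\in\hat{\mathcal P}$, the triangle inequality and (6) give

$$e_p:=\|\psi_R(x_R)-f_p\|^2\le16B\,H^2(f_p,\hat f_p). \tag{8}$$

**Step 2: a boundary.** Let $\Lambda_J$ be the set of all rows. For $j=J-1,\dots,0$, let $\Lambda_j$ be the lower half of $\Lambda_{j+1}$ if $j$ is even, and the upper half if $j$ is odd. Place the boundary along the top of the single row $\Lambda_0$.

The strips $S_j=\Lambda_{j+1}\setminus\Lambda_j$, together with $S_{-1}=\Lambda_0$, are disjoint. Consecutive strips lie on opposite sides of the boundary. For $j\ge0$, the strip $S_j$ has $n2^j$ pixels.

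Assign to each $p\in S_j$ a pixel $p'\in S_{j-1}$ in the same column, using each $p'$ at most twice. Then $p$ and $p'$ share a dyadic square of side $2^{j+1}$. Let $R_i(p)$ be the dyadic square of side $2^i$ containing $p$. For $i\le j$, it lies in $S_j$.

In any RDP, the leaf containing $p$ either is one of $R_0(p),\dots,R_j(p)$ or contains $p'$. In the latter case $\|f_p-f_{p'}\|^2\le2(e_p+e_{p'})$. So, however the partition is chosen,

$$\min\Big\{\|f_{p'}-f_p\|^2,\ \min_{0\le i\le j}\|\psi_{R_i(p)}-f_p\|^2\Big\}\le2(e_p+e_{p'}). \tag{9}$$

Let $r_j^2$ be the smallest expectation of the left side over $p\in S_j$, and let $p_j$ attain it. Summing (9) and using (8), we find

$$\sum_{j=0}^{J-1}2^jr_j^2\le\frac6n\,E\sum_pe_p\le96B\,n\sup_f\mathrm{Risk}(f,\hat f). \tag{10}$$

Here the supremum is over the support of the prior.

Put $r_{-1}^2=E\|\theta-\theta'\|^2$, where $\theta'$ is an independent copy of $\theta$. Since $R_0(p_0)$ is a single pixel and $\theta\ge g_1/B$ pointwise,

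$$r_0^2\ge\frac1B\inf_uE\min\{\|\theta-\theta'\|^2,\|\theta-u\|^2\}\ge\frac{r_{-1}^2}{8B}.$$

For the last inequality, symmetrize in $\theta,\theta'$ and note that one of them is at distance at least $\|\theta-\theta'\|/2$ from $u$. Thus

$$\tau:=\sum_{j=-1}^{J-1}2^jr_j^2\le Cn\sup_f\mathrm{Risk}(f,\hat f). \tag{11}$$

**Step 3: information.** We realize all the errors $r_j$ on one probability space with a common $\theta=\theta(\xi)$. Let $\theta_{-1}\sim\nu$ be independent of everything else. Given $\xi$, draw independent blocks $Y_0,\dots,Y_{J-1}$, where $Y_j$ consists of a fresh $\theta'_j\sim\nu$ and $4^j$ independent observations from $\theta$.

Place these observations in $R_j(p_j)$ and form the list

$$\theta'_j,\ \psi_{R_0(p_j)},\ \dots,\ \psi_{R_j(p_j)}.$$

Let $\theta_j$ be the first entry nearest to $\theta$, and let $\kappa_j$ be its position. Then $E\|\theta_j-\theta\|^2=r_j^2$, and $\theta_j$ is a function of $(Y_j,\kappa_j)$. The index $\kappa_j$ accounts for the oracle, and it takes at most $j+2$ values.

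Set $O_j=(\theta_{-1},Y_0,\kappa_0,\dots,Y_j,\kappa_j)$, and let $I_j=I(\theta;O_j)=I(\xi;O_j)$ be the mutual information. We have $I_{-1}=0$. Given $(\theta,O_{j-1})$, the law of $Y_j$ is $\nu\otimes\theta^{\otimes4^j}$. We bound the conditional information by the expected divergence from the reference law $\nu\otimes\theta_{j-1}^{\otimes4^j}$, which depends only on $O_{j-1}$. The chain rule and (6) give

$$I_j-I_{j-1}\le4^jE\,K(\theta,\theta_{j-1})+\log(j+2)\le B4^jr_{j-1}^2+\log(j+2).$$

Consequently,

$$\sum_{j=0}^{J-1}2^{-j}I_j\le2\sum_{j=0}^{J-1}\left(B2^jr_{j-1}^2+2^{-j}\log(j+2)\right)\le4B\tau+5. \tag{12}$$

**Step 4: recovering the width.** A law with mean $u$ has divergence at least $\|u\|^2/2$ from the standard Gaussian. This follows from the variational formula for divergence with test function $\langle u,\cdot\rangle$. Apply it to the conditional law of $\xi$ given a random element $O$. By Cauchy–Schwarz, every bounded vector-valued function $v$ of $O$ satisfies

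$$E\langle\xi,v\rangle\le\big(2I(\xi;O)\,E\|v\|^2\big)^{1/2}. \tag{13}$$

This is Lemma 1 of Khribch and Chérief-Abdellatif (2026), and the weighting below also follows their argument.

We have $w_0=E\langle\xi,\theta\rangle$ and $E\langle\xi,\theta_{-1}\rangle=0$. Apply (13) to each increment $\theta_j-\theta_{j-1}$ with $O=O_j$. Apply it also to $\theta-\theta_{J-1}$ with $O=(\theta,O_{J-1})$, for which the information is $I(\xi;\theta)\le\log L$. This gives

$$w_0\le\sum_{j=0}^{J-1}(r_j+r_{j-1})\sqrt{2I_j}+r_{J-1}\sqrt{2\log L}.$$

Now $\sum_{j\ge0}2^j(r_j+r_{j-1})^2\le6\tau$ and $r_{J-1}^2\le2\tau/n$. By Cauchy–Schwarz and (12),

$$w_0\le\sqrt{12\tau(4B\tau+5)}+2\sqrt{\tau\log L/n}.$$

Hence $\tau\ge C^{-1}\min\{w,\,w^2,\,nw^2/\log L\}$, and (11) completes the proof. ∎

### 7.3 Proof of Theorem 2

We use the following consequence of the majorizing measure theorem (Talagrand 2021, Theorem 2.10.1). A compact subset $\mathcal Q$ of a Euclidean space contains sets $T_k$, with $|T_0|=1$ and $|T_k|\le2^{2^k}$, such that

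$$\sup_{q\in\mathcal Q}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(q,T_k)\le C_0\,E\sup_{q\in\mathcal Q}\langle\xi,q\rangle, \tag{14}$$

where $C_0$ is universal. For our set of mixtures, the right side is $C_0w_0$.

Let $\Delta$ be the diameter of $\mathcal Q$. Then $\Delta\le\sqrt{2\pi}\,w_0$, and $\Delta^2\le8B$ by (6). Retain the sets $T_k$ up to and including the first $k$ with $2^k\ge N\Delta^2$. Since $\sum_k2^{2^k}e^{-2^{k+1}}<1$, inequality (7) shows that Lemma 1 applies to (3).

If $n\Delta\le1$, every estimator with values in $\mathcal Q$ has risk at most $B\Delta^2\le B\Delta/n$, and we are done. Otherwise, let $s_0$ be the least element of $\{1,2,4,\dots,n\}$ with $s_0\ge1/\Delta$. We construct a model on $\mathcal P(s_0)$.

On crossed leaves, use the element of $T_0$. Their total contribution to the bound in Lemma 1 is at most

$$C\frac n{s_0}(s_0^2\Delta^2+1)\le Cn\Delta.$$

Next let $q$ be either true mixture, and put $d_k=\mathrm{dist}(q,T_k)$. On an uncrossed leaf of side $s$ with density $q$, use a nearest element of $T_{k(s)}$, where

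$$k(s)=\min\{k:s^2d_k^2\le2^k\}.$$

This index is among those retained. By (6), the leaf contributes at most $C2^{k(s)}$.

If $k(s)=k\ge1$, then $1/s<2^{-(k-1)/2}d_{k-1}$. Group the dyadic sides by the value of $k(s)$ and sum the geometric series in each group. By (14),

$$\sum_{s_0\le s\le n}\frac{2^{k(s)}}s\le\frac2{s_0}+4\sum_{k\ge1}2^{(k-1)/2}d_{k-1}\le Cw_0.$$

There are at most $Cn/s$ leaves of side $s$, so the total bound in Lemma 1 is at most $Cnw_0$. Dividing by $N$ proves the theorem. ∎

### 7.4 Proof of Theorem 4

Let $X,X_1,X_2,\dots$ be independent with density $q^*$. Write $\ell_q=\log(q/q^*)$ and $K(q)=K(q^*,q)=-E\ell_q(X)$. Since $|\log u|\le B|u-1|$ for $u\ge1/B$, (6) gives

$$|\ell_q|\le\log B,\qquad E\ell_q(X)^2\le CK(q). \tag{15}$$

Define

$$M_m=E\sup_{q\in\mathcal Q}\sum_{i\le m}\ell_q(X_i),\qquad M_m^+=E\sup_{q\in\mathcal Q}\sum_{i\le m}\left(\ell_q(X_i)+\tfrac12K(q)\right).$$

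Then $0\le M_m\le m\log B$. Evaluating the second supremum at $\hat q_m$ shows that

$$\frac m2\,E\,K(\hat q_m)\le M_m^+-M_m+1. \tag{16}$$

We will compare $M_{16m}^+$ with $4M_m$, so that (16) telescopes after division by $\sqrt m$. The comparison must not lose a multiplicative constant.

Let $\mathcal Q_k$ be the set of averages of $k$ class densities, with repetitions allowed. It has at most $L^k$ elements. For $q=\sum_c\pi_cg_c$, let $q^{(k)}\in\mathcal Q_k$ be the average of $k$ classes drawn independently from $\pi$. This is Maurey's sampling device (Pisier 1981).

**Lemma 2.** *For every $q$, $x$, and $t>0$, with respect to this sampling,*

$$|E\ell_{q^{(k)}}(x)-\ell_q(x)|\le C/k,\qquad |EK(q^{(k)})-K(q)|\le C/k,$$

$$\Pr\big(|\ell_{q^{(k)}}(x)-\ell_q(x)|>t\big)\le2e^{-2kt^2/B^4}.$$

*Proof.* The ratio $q^{(k)}(x)/q(x)$ is an average of $k$ independent variables in $[1/B,B]$ with mean one. On that interval, $|\log u-(u-1)|\le B^2(u-1)^2/2$. This gives the first bound, and integration against $q^*$ gives the second. The third follows from Hoeffding's inequality and $|\log u|\le B|u-1|$. ∎

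**Lemma 3.** *There is a constant $b_0\ge1$, depending only on $B$, such that whenever $b=(m/\log L)^{1/17}\ge b_0$,*

$$\tfrac14M_{16m}^+\le M_m+Cmb^{-9}.$$

*Proof.* We apply Lindeberg's replacement method to a smoothed maximum, as in Chatterjee (2005). Here the smoothing needs two temperatures, one between cells of nearby mixtures and one within each cell.

**Step 1: the two increments.** Define random functions on $\mathcal Q$ by

$$U(q)=\ell_q(X),\qquad V(q)=\frac14\sum_{i=1}^{16}\ell_q(X_i)+2K(q).$$

They have the same covariance function, while $EU=-K$ and $EV=-2K$. For mutually independent copies $U_i,V_i$,

$$M_m=E\sup_{\mathcal Q}\sum_{i\le m}U_i,\qquad \tfrac14M_{16m}^+=E\sup_{\mathcal Q}\sum_{i\le m}V_i.$$

By (15), each $W\in\{U,V\}$ satisfies

$$|W(q)|\le C,\qquad EW(q)^2\le CK(q). \tag{17}$$

**Step 2: cells.** Put $k_0=\lceil b^8\rceil$ and $k_1=\lceil b^9\rceil$. The first two bounds of Lemma 2, applied with the data held fixed, give

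$$\sup_{\mathcal Q}\sum_{i\le m}V_i\le\max_{\mathcal Q_{k_1}}\sum_{i\le m}V_i+Cmb^{-9}. \tag{18}$$

By the third bound and Fubini's theorem, each $q\in\mathcal Q_{k_1}$ has a representative $q^\circ\in\mathcal Q_{k_0}$ such that

$$\Pr\big(|\ell_q(X)-\ell_{q^\circ}(X)|>b^{-3}\big)\le2e^{-2b^2/B^4}.$$

Partition $\mathcal Q_{k_1}$ into at most $L^{k_0}$ nonempty cells $\Gamma$ according to the representative. For $q,q'$ in the same cell, integration and (15) give $|K(q)-K(q')|\le Cb^{-3}$. A union bound then gives, for $W\in\{U,V\}$,

$$\Pr\big(|W(q)-W(q')|>Cb^{-3}\big)\le64\,e^{-2b^2/B^4}. \tag{19}$$

**Step 3: smoothing.** Let $a\in(0,1]$ be a constant to be chosen. For $y:\mathcal Q_{k_1}\to\mathbb R$, set

$$\Phi(y)=\frac1a\log\sum_\Gamma\Big(\sum_{q\in\Gamma}e^{by(q)}\Big)^{a/b}.$$

Since $\log L=mb^{-17}$,

$$0\le\Phi(y)-\max y\le\Big(\frac{k_0}a+\frac{k_1}b\Big)\log L\le\frac4a\,mb^{-9}. \tag{20}$$

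Fix $y$. Let $\rho$ be the probability on cells proportional to $(\sum_{q\in\Gamma}e^{by(q)})^{a/b}$. Let $[\,\cdot\,]_\Gamma$ denote averaging over $\Gamma$ with weights proportional to $e^{by(q)}$. Then

$$\Phi(y+W)-\Phi(y)=\frac1a\log\sum_\Gamma\rho(\Gamma)e^{aW_\Gamma},\qquad W_\Gamma:=\frac1b\log[e^{bW}]_\Gamma. \tag{21}$$

**Step 4: expansion within a cell.** Fix $\Gamma$ and drop the subscript on the brackets. Write $\tilde W=W-[W]$, $\tilde K=K-[K]$, and $\varepsilon_\Gamma=[K]+b^{-9}$. Let $\varphi(u)=|u|^3e^{3|u|}$, a convex function.

For $q,q'\in\Gamma$, put $u=b(W(q)-W(q'))$. Outside the event in (19), $|u|\le Cb^{-2}$, so $\varphi(u)\le Cb^{-2}u^2$. On that event, $|u|\le Cb$. Thus, by (17),

$$E\varphi(u)\le C\big(K(q)+K(q')\big)+64\,\varphi(Cb)e^{-2b^2/B^4}\le C\big(K(q)+K(q')+b^{-9}\big).$$

Averaging over $q,q'$ and using Jensen's inequality yields

$$E[\varphi(b\tilde W)]\le C\varepsilon_\Gamma. \tag{22}$$

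Put $z=[e^{b\tilde W}]-1\ge0$, so that $W_\Gamma=[W]+b^{-1}\log(1+z)$. Since $[\tilde W]=0$, Taylor's formula and Jensen's inequality give

$$\Big|z-\tfrac{b^2}2[\tilde W^2]\Big|\le\tfrac16[\varphi(b\tilde W)],\qquad z^2\le\tfrac14\big[(b\tilde W)^4e^{2b|\tilde W|}\big]\le\tfrac14[\varphi(b\tilde W)].$$

Also $0\le z-\log(1+z)\le z^2/2$. With (17) and (22), it follows that

$$\Big|EW_\Gamma-E[W]-\tfrac b2E[\tilde W^2]\Big|\le\frac{C\varepsilon_\Gamma}b,\qquad EW_\Gamma^2\le2E[W^2]+\frac{2Ez^2}{b^2}\le C\varepsilon_\Gamma. \tag{23}$$

Because $U$ and $V$ have equal covariances, their quadratic terms differ only through their means:

$$E[\tilde V^2]-E[\tilde U^2]=3[\tilde K^2]\le Cb^{-3}[K].$$

The last inequality follows by averaging $(K(q)-K(q'))^2\le Cb^{-3}(K(q)+K(q'))$. Since $E[V]-E[U]=-[K]$, (23) gives

$$EV_\Gamma-EU_\Gamma\le-[K]+C\varepsilon_\Gamma/b. \tag{24}$$

**Step 5: replacement.** We have $|V_\Gamma|\le C$ by (17). For $W=V$, the difference in (21) is therefore at most $\sum_\Gamma\rho(\Gamma)(V_\Gamma+CaV_\Gamma^2)$. For $W=U$, it is at least $\sum_\Gamma\rho(\Gamma)U_\Gamma$, by Jensen's inequality. Hence, by (23) and (24),

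$$E\Phi(y+V)-E\Phi(y+U)\le\sum_\Gamma\rho(\Gamma)\Big\{-[K]_\Gamma+C_1\Big(a+\frac1b\Big)\big([K]_\Gamma+b^{-9}\big)\Big\}.$$

Here $C_1\ge1$ depends only on $B$, and in particular not on $a$ or $y$. Take $a=1/(2C_1)$ and $b_0=2C_1$. The right side is then at most $b^{-9}$.

Replacing the $V_i$ by the $U_i$ one at a time, conditionally on the other summands, gives

$$E\,\Phi\Big(\sum_{i\le m}V_i\Big)\le E\,\Phi\Big(\sum_{i\le m}U_i\Big)+mb^{-9}.$$

Together with (18) and (20), this proves the lemma. ∎

To finish the proof of Theorem 4, let $m_0$ be the least power of two with $m_0\ge b_0^{17}\log L$, and put $F_m=M_m/\sqrt m$. For dyadic $m\ge16m_0$, (16) and Lemma 3 give

$$\frac{\sqrt m}2\,E\,K(\hat q_m)\le F_{m/16}-F_m+\frac1{\sqrt m}+C\sqrt{\log L}\left(\frac{\log L}m\right)^{1/34}.$$

Since $F_m\ge0$, every partial sum of the differences is at most

$$F_{m_0}+F_{2m_0}+F_{4m_0}+F_{8m_0}\le C\sqrt{\log L}.$$

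The other two terms form geometric series, with total at most $C\sqrt{\log L}$. Finally, the sample sizes $m<16m_0$ contribute at most $C\sqrt{m_0}\le C\sqrt{\log L}$, because $K\le\log B$. ∎

### 7.5 Proof of Theorem 3

Condition on the odd columns. By (7), Lemma 1 applies to criterion (4) and the pixels in the even columns. Evaluate its bound at $\mathcal P(2)$, and then average over the odd columns.

This partition has at most $Cn$ leaves, and its crossed leaves have four pixels each. The penalty and the crossed leaves thus contribute at most $Cn$.

For a true mixture $q^*$ and a side $s$, let $r_s(q^*)$ be the largest value of $E\,K(q^*,\hat q_R)$ among uncrossed leaves of side $s$ with density $q^*$, or zero if there are none. Each such fit uses $s^2/2$ independent observations from $q^*$. By Theorem 4, these leaves contribute at most

$$C\sum_s\frac ns\,s^2\,r_s(q^*)\le Cn\sqrt{\log L}.$$

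The expected total loss on the even columns is therefore at most $Cn\sqrt{\log L}$.

Each pixel in an odd column shares a dyadic $2\times2$ square with its right neighbor, so the two receive the same fit. Their true densities agree unless that square is crossed. The loss on the odd columns therefore exceeds that on the even columns by at most $Cn$. Dividing by $N$ completes the proof. ∎

### 7.6 Proofs of Propositions 1 and 2

The sign coordinates are orthonormal, and mixtures of the classes (5) are bounded by $2$. Hence mixtures $q,q'$ with weights $\pi,\pi'$ satisfy

$$H^2(q,q')\ge\frac{\eta^2}8\sum_c(\pi_c-\pi'_c)^2. \tag{25}$$

*Proof of Proposition 1.* Descend from the root of the categorical tree to its first branching node, and choose two classes below different children of that node. Any label covering both classes covers all $L$. Use the boundary of Section 7.2, and give these two classes weights $(2/3,1/3)$ on one side and $(1/3,2/3)$ on the other.

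Let $j\le J-1$ be the largest index with $4^j<L$, so that $2^{j+1}\ge\min\{n,\sqrt L\}$. Take $p\in S_j$. If its leaf has side at most $2^j$, the requirement forces the fit to omit one of the two classes, which gives a weight error of at least $1/3$. Otherwise the leaf contains $p'$, and one of the two pixels has a weight error of at least $1/6$.

Each pixel occurs in at most two of these $n2^j$ pairs. By (25), the total loss is at least $n2^j/C$. ∎

*Proof of Proposition 2.* Let $s$ be the largest power of two with $s\le n$ and $sB^{s^2}\le(L-1)/2$. Then $s\ge2$ and $s\ge C^{-1}\min\{n,\sqrt{\log L}\}$.

Use the horizontal midline as the boundary. Let the classes $(c,c')$ below and above it be a uniformly random ordered pair of distinct classes. Pair each pixel $p$ in the $s/2$ rows just below the line with the pixel $p'$ lying $s/2$ rows above $p$. This gives $ns/2$ disjoint pairs.

Fix a pair. For at least half of the shifts, its two pixels share a dyadic square of side $s$. Consider such a shift, and let $\hat\pi$ denote its fitted weights. If $p$ and $p'$ lie in the same leaf, then $\hat\pi_{p,c}+\hat\pi_{p',c'}\le1$. Otherwise the leaf of $p$ is one of at most $s$ dyadic squares $R\ni p$ of side less than $s$. In both cases,

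$$\hat\pi_{p,c}+\hat\pi_{p',c'}\le1+\sum_R\hat\pi_{R,c}(x_R),$$

where the sum runs over those squares.

Given $c'$, the class $c$ is uniform on $L-1$ values. For each value, the density of $x_R$ is at most $B^{s^2}$ times its density when every pixel has class $c'$. Since the fitted weights sum to one,

$$E\,\hat\pi_{R,c}(x_R)\le\frac{B^{s^2}}{L-1}.$$

Thus $E(\hat\pi_{p,c}+\hat\pi_{p',c'})\le3/2$ for these shifts, and the expectation is at most $2$ for the others. The averaged weights therefore satisfy

$$E\big[(1-\bar\pi_{p,c})+(1-\bar\pi_{p',c'})\big]\ge\tfrac14.$$

By (25) and Cauchy–Schwarz, each pair has expected loss at least $\eta^2/256$. Summing over the pairs gives risk at least $\eta^2s/(512n)$. ∎
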